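# A monotone Łojasiewicz inequality for nonsmooth subanalytic functions, with applications to coupled energies near their minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Łojasiewicz inequality for a function $f$ at a level $c$ provides, at each point where $0<|f-c|\le r$, a vector of length at most $r^{1-\theta}$ along which $\log|f-c|$ grows at rate at least one. We prove that if $f$ is lower semicontinuous and subanalytic, then on any compact ball, for some $\theta<1$ and all small $r$, these vectors can be chosen to form a continuous field that is *strongly monotone* on any prescribed ball of radius $r$. Elsewhere the field is monotone up to an arbitrarily small defect. No convexity is assumed. For nonnegative subanalytic $f$ that are continuous on a closed domain, we deduce Łojasiewicz inequalities at the zero level of energies $\int f(u)\,d\mu+D(u)$, where $D$ is, for example, a graph or Sobolev energy. They hold under an oscillation bound, or near an isolated zero of $f$, with constants independent of $\mu$ and $D$. For locally Lipschitz $f$ in this class, bounded solutions of small energy of $\partial_tu-\Delta u+\partial^\circ f(u)\ni0$ on a torus have finite length and converge.

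**Key words.** Łojasiewicz inequality, subanalytic function, monotone operator, Lipschitz selection, reaction–diffusion system

**AMS subject classifications.** 26D10, 32B20, 49J52, 47H05, 35B40

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and subanalytic, let $K$ be a closed ball, and let $c\in\mathbb R$. The nonsmooth Łojasiewicz inequality states that, for some $\theta<1$,

$$|f(x)-c|^\theta\le\|x^*\| \tag{1}$$

whenever $x\in K$, $|f(x)-c|$ is small, and $x^*$ is a subgradient of $f$ at $x$. The analytic case is due to Łojasiewicz [13] and the $C^1$ case to Kurdyka [12]. Bolte, Daniilidis, and Lewis [3, Theorems 3.1 and 3.3] treated limiting subgradients of functions that are convex, or continuous on a closed domain. With Shiota [4], they extended the result to all lower semicontinuous functions and to the Clarke subdifferential $\partial^\circ f$, and gave an o-minimal version. Later work includes effective Łojasiewicz exponents [1] and finer asymptotics of gradient trajectories [8].

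Since $\partial^\circ f(x)$ is closed and convex, (1) has an equivalent dual form. For small $r$, at each point with $0<|f(x)-c|\le r$ there is a vector $V(x)$ such that

$$\|V(x)\|\le r^{1-\theta},\qquad \frac{\langle x^*,V(x)\rangle}{f(x)-c}\ge1\quad\text{for all }x^*\in\partial^\circ f(x). \tag{2}$$

This says nothing about how the vectors at different points are related, and the obvious choice behaves badly. For $f(x_1,x_2)=x_1^4+x_2^2$ and $c=0$, that choice is $V=f\nabla f/\|\nabla f\|^2$. At $x=(t,0)$ and $y=(t+t^2,t^2)$ it gives

$$\frac{\langle V(x)-V(y),x-y\rangle}{\|x-y\|^2}\sim-\frac1{8t}\qquad(t\downarrow0).$$

For convex $f$, in contrast, the proof of [3, Theorem 3.3] in effect uses the monotone field $x\mapsto x-\operatorname{proj}_{\operatorname{argmin}f}(x)$.

Our aim is to obtain monotonicity without convexity. Theorem 3.2 shows that, for a suitable $\theta<1$, (2) is satisfied by a continuous field with

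$$\langle V(x)-V(y),x-y\rangle\ge\|x-y\|^2$$

on any prescribed ball of radius $r$. This contains (1). When $f$ is continuous on a closed domain, it means that the descent promised by (1) can be carried out at all nearby points at once by a strict Euclidean contraction.

Such a contraction also lowers every energy that penalizes distances between points. We use this to extend the inequality, at the minimal level, to networks of any size and to infinite-dimensional energies (Theorem 3.6). Section 4 applies it to nonsmooth parabolic systems.

The closest geometric results we know are Lipschitz stratifications [14] and Valette's Lipschitz conic structure (see [16]). They give tangent vector fields and retractions whose Lipschitz constants are controlled up to an unspecified factor. Our applications need a Lipschitz constant below one for maps arbitrarily close to the identity. In infinite dimensions, Simon's inequality [15] concerns analytic energies, and nonsmooth or constrained versions under other structural hypotheses appear in [5, 6]. We know of no earlier version for general nonsmooth subanalytic potentials.

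The results have two limitations. We do not claim that the exponent in Theorem 3.2 is the best exponent in (1). Also, unlike Simon's theorem, Theorem 3.6 does not cover arbitrary critical points; see Remark 3.8.

The proof first constructs $V$ on finite sets by resolution of singularities, a classical route to (1) (see [9]). It then passes to the whole ball by the selection theorem of Fefferman and Shvartsman [11]. That theorem loses a multiplicative constant and does not preserve monotonicity. The main new step, Proposition 3.1, restores monotonicity by smoothing each component of a selection at its own scale.

## 2. Preliminaries

We write $B$ for the closed unit ball and $B(x,\rho)=x+\rho B$. For a parameter $r\in(0,1)$, a number $s>0$, and a scalar or vector $z$, set

$$\omega(s)=\frac{\log s}{\log r},\qquad E(z)=\omega(\|z\|)\,z,\qquad E(0)=0.$$

The map $E$ is odd. The function $\omega$ is decreasing, $\omega(r)=1$, and

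$$\omega(st)=\omega(s)+\omega(t),\qquad 0\le t\,\omega(t)\le\frac1{|\log r|}\quad\text{for }0<t\le1. \tag{3}$$

### 2.1. Subanalytic sets and monomial charts

We use the definitions of [3, section 2.1]. A continuous subanalytic function on a compact set is Hölder continuous, by [2, Theorem 6.4]. We also need two theorems of Hironaka, in the form given in [2, Theorem 0.2 and Corollary 4.9].

- *Rectilinearization.* If $Y\subset\mathbb R^m$ is bounded and subanalytic, there are finitely many analytic maps $\phi_i:\mathbb R^m\to\mathbb R^m$ and compact sets $L_i$ such that the sets $\phi_i(L_i)$ cover $Y$ and each $\phi_i^{-1}(Y)$ is a union of quadrants. A quadrant is defined by prescribing the sign ($+$, $-$, or $0$) of each coordinate.
- *Normal crossings.* A nonzero analytic function on $\mathbb R^k$ becomes locally a monomial times a nonvanishing analytic function (a *unit*) after composition with a suitable proper surjective analytic map from a manifold.

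**Lemma 2.1.** *Let $Y\subset\mathbb R^m$ be bounded and subanalytic, let $g_1,\dots,g_q$ be linear forms, and let $\varepsilon>0$. There exist $\kappa,r_0\in(0,1)$ such that, for all $r\in(0,r_0)$ and $y\in Y$, some analytic curve in $Y$ passes through $y$ with a velocity $\zeta$ satisfying*

$$\|\zeta\|\le r^\kappa,\qquad |g_j(\zeta)-E(g_j(y))|\le\varepsilon|g_j(y)|\quad(1\le j\le q).$$

*Proof.* We first write $Y$ as a finite union of sets $\phi((0,1)^k)$, $k\ge0$, where $\phi$ is analytic near $[0,1]^k$ and each $g_j\circ\phi$ is either zero or a monomial times a unit on $[0,1]^k$.

To do so, rectilinearize $Y$ and regard each quadrant as an open orthant of a coordinate subspace. On that subspace, apply the normal crossings theorem to the product of the coordinates and of those $g_j\circ\phi_i$ that are not identically zero. Cover the compact preimage of $L_i$ by finitely many coordinate cubes on whose closures every factor is a monomial times a unit. In each cube, the preimage of the orthant is a union of quadrants. Restricting to these quadrants and changing signs gives the required charts.

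Let $y=\phi(t)$ with $t\in(0,1)^k$. Put $w_i=\omega(t_i)$ if $t_i\le r^\kappa$, and $w_i=0$ otherwise. Let $\xi=(w_it_i)_i$, and consider the curve $\tau\mapsto\phi(t+\tau\xi)$. We have $|w_i-\omega(t_i)|\le\kappa$. If $r^\kappa\le1/e$, we also have $|w_it_i|\le\kappa r^\kappa$. Hence $\|\zeta\|\le C\kappa r^\kappa$, where $C$ depends only on the charts.

If $g_j\circ\phi$ is zero, then $g_j(\zeta)=0$. If $g_j\circ\phi=t^\alpha v(t)$ with $v$ a unit, then

$$\frac{g_j(\zeta)}{g_j(y)}=\sum_i\alpha_iw_i+\frac{\langle\nabla v(t),\xi\rangle}{v(t)},\qquad \omega(|g_j(y)|)=\sum_i\alpha_i\omega(t_i)+\omega(|v(t)|).$$

These two numbers differ by at most $C(\kappa+1/|\log r|)$. Choose first $\kappa$ and then $r_0$ small enough. ∎

### 2.2. Subgradients, selections, and monotonicity

The next statement is the projection formula of [4].

**Proposition 2.2.** *Let $f$ be lower semicontinuous and subanalytic, $K'$ a closed ball, and $c\in\mathbb R$. The set $P=\{x\in K':|f(x)-c|\le1\}$ is a finite disjoint union of subanalytic $C^1$ manifolds, called strata, on each of which $f$ is $C^1$, with the following property. If $T_x$ is the tangent space of the stratum through $x\in P$, and $df_x$ is the differential of $f$ along that stratum, then*

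$$\langle x^*,v\rangle=df_x(v)\qquad\text{for all }v\in T_x,\ x^*\in\partial^\circ f(x). \tag{4}$$

*A prescribed point of $P$ may be taken to be a stratum.*

To obtain this form, apply [4, Proposition 4 and Lemma 8] to the function equal to $\min(f,c+2)$ on a larger closed ball and to $+\infty$ outside it. This function is lower semicontinuous. It is globally subanalytic because $f$ is bounded below on that ball, and it has the same subgradients as $f$ on $P$.

**Theorem 2.3** (Fefferman–Shvartsman [11, Theorem 1.1]). *Let $F$ assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^m$ points has an $L$-Lipschitz selection, then $F$ has a $\gamma L$-Lipschitz selection, where $\gamma\ge1$ depends only on $m$.*

For a continuous field $V$ on a convex set, put

$$\mathfrak m_V(x)=\liminf_{y\to x}\frac{\langle V(y)-V(x),y-x\rangle}{\|y-x\|^2}.$$

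If $\mathfrak m_V\ge m$ at all points but possibly one, then

$$\langle V(x)-V(y),x-y\rangle\ge m\|x-y\|^2\qquad\text{for all }x,y. \tag{5}$$

Indeed, the continuous function $t\mapsto\langle V(y+t(x-y)),x-y\rangle$ has lower right Dini derivative at least $m\|x-y\|^2$, except possibly at one point.

## 3. Main results

### 3.1. A selection principle that yields monotonicity

Let $K\subset K'$ be concentric closed balls of radii $R$ and $4R$. Let $\varepsilon>0$, and assume $|\log r|\ge1/\varepsilon$. Let $F(x)\subset\mathbb R^n$, $x\in K'$, be compact convex sets. We call a map $Z$ on a finite subset of $K'$ *admissible* if, for all $x,y$ in its domain,

$$Z(x)\in F(x),\qquad\|Z(x)-Z(y)-E(x-y)\|\le\varepsilon\|x-y\|.$$

**Proposition 3.1.** *There are constants $M$ and $C$, depending only on $n$, with the following property. If every subset of $K'$ with at most $M$ points carries an admissible map, then for every $b\in K$ there is a continuous $V:K\to\mathbb R^n$ such that, for all $x\in K$:*

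(a) $V(x)\in F(x)+C\,(F(x)-F(x))$;

(b) $\|V(x)-V(b)-E(x-b)\|\le C\varepsilon\|x-b\|$;

(c) $\mathfrak m_V(x)\ge\omega(\|x-b\|)-C\varepsilon$ *if* $x\ne b$.

The sets $\Gamma$ and $\sigma$ in the proof are modeled on those used by Fefferman for Whitney's extension problem [10]; see also [11].

*Proof.* Throughout, $C$ denotes constants depending only on $n$. Put

$$N=2^n,\qquad M_1=N+(nN+1)(N+1),\qquad M=1+(n+1)M_1.$$

*Step 1: a continuous selection of extendable values.* Suppose that all sets of at most $k+(nk+1)l$ points carry admissible maps, and let $S$ have $k$ points. For $\#T\le l$, the restrictions to $S$ of admissible maps on $S\cup T$ form a compact convex subset of $\mathbb R^{nk}$. Any $nk+1$ of these subsets meet. By Helly's theorem, some map on $S$ extends admissibly to $S\cup T$ for *every* $T$ with $\#T\le l$.

Apply this with $S=\{b\}$ and $l=M_1$, and replace $F(b)$ by the single value so obtained. All sets of at most $M_1$ points still carry admissible maps.

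Let $\Gamma(x)$ be the set of vectors $v$ such that, for every $T$ with $\#T\le N+1$, some admissible map on $T\cup\{x\}$ takes the value $v$ at $x$. This is a compact convex subset of $F(x)$. By the same Helly argument, $\Gamma$ has an admissible selection on every set of at most $N$ points.

Admissible maps are uniformly Lipschitz for the metric $\|x-y\|^{1/2}$ on $K'$. Theorem 2.3 therefore gives a continuous $W:K'\to\mathbb R^n$ with $W(x)\in\Gamma(x)$. Taking $T=\{b\}$ in the definition of $\Gamma$, we get

$$\|W(x)-W(b)-E(x-b)\|\le\varepsilon\|x-b\|. \tag{6}$$

*Step 2: the increments of $W$.* Let $\mathcal U$ be the set of 1-Lipschitz maps $U:K'\to\mathbb R^n$ such that $\varepsilon U(x)\in F(x)-F(x)$ for all $x$. All of them vanish at $b$. The set

$$\sigma(x)=\{U(x):U\in\mathcal U\}$$

is symmetric, convex, and contained in $\|x-b\|B$. It is compact by the Arzelà–Ascoli theorem. We claim that

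$$W(y)-W(x)-E(y-x)\in C\varepsilon\,\sigma(x)+\varepsilon\|y-x\|B\qquad(x,y\in K'). \tag{7}$$

Fix $x,y$ and call the left-hand side $w$. Define $\widetilde F(z)=F(z)-F(z)$ for $z\ne x$, and

$$\widetilde F(x)=(F(x)-F(x))\cap(w+\varepsilon\|y-x\|B).$$

Given $T$ with $\#T\le N$, choose an admissible $Z_1$ on $T\cup\{x,y\}$ with $Z_1(y)=W(y)$, and an admissible $Z_2$ on $T\cup\{x\}$ with $Z_2(x)=W(x)$. The terms involving $E$ cancel in $Z_1-Z_2$, so this difference is $2\varepsilon$-Lipschitz. Moreover,

$$\|Z_1(x)-Z_2(x)-w\|=\|Z_1(x)-Z_1(y)-E(x-y)\|\le\varepsilon\|x-y\|.$$

Thus $Z_1-Z_2$ is a selection of $\widetilde F$ on $T\cup\{x\}$. By Theorem 2.3, $\widetilde F$ has a $2\gamma\varepsilon$-Lipschitz selection $U$ on $K'$. Since $U/(2\gamma\varepsilon)\in\mathcal U$, (7) follows.

*Step 3: a Lipschitz field of ellipsoids.* We construct a $C$-Lipschitz map $Q$ from $K'$ to the positive semidefinite matrices such that

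$$Q(x)B\subset\sigma(x)\subset C\,Q(x)B. \tag{8}$$

John's theorem, applied in the span of $\sigma(x)$, gives $A(x)\succeq0$ with $A(x)B\subset\sigma(x)\subset\sqrt n\,A(x)B$. Put $N'=2^{n(n+1)/2}$ and consider the compact convex sets

$$\mathcal Q(x)=\{Q\text{ symmetric}:\ Q\succeq A(x),\ QB\subset nN'\sigma(x)\}.$$

The map $\Pi(u)=uu^{\mathsf T}/\|u\|$, with $\Pi(0)=0$, is Lipschitz, and $\Pi(u)B$ is the segment $[-u,u]$. Given $x_1,\dots,x_{N'}$, choose $U_{ji}\in\mathcal U$ so that $U_{j1}(x_j),\dots,U_{jn}(x_j)$ are the principal semiaxes of $A(x_j)B$, some of them possibly zero. Then $\sum_i\Pi(U_{ji}(x_j))=A(x_j)$. Hence $x\mapsto\sum_{j,i}\Pi(U_{ji}(x))$ is a $C$-Lipschitz selection of $\mathcal Q$ on these points. Theorem 2.3 gives a $C$-Lipschitz selection $Q$ on $K'$.

On the span of $\sigma(x)$, the operator $A(x)^{-1}Q(x)$ has norm at most $C$ and determinant at least one. Its inverse therefore has norm at most $C$, so $\sigma(x)\subset C\,Q(x)B$. Dividing $Q$ by $nN'$ yields (8).

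*Step 4: smoothing.* Let $\varphi$ be a smooth even probability density supported in $B$. For $x\in K$ and $0\le s\le2R$, set

$$W_s(x)=\int W(x+sz)\varphi(z)\,dz.$$

Let $e$ be a unit eigenvector of $Q(x)$ with eigenvalue $\ell$. By (8), $\ell\le\|x-b\|\le2R$. By (7) and (8), the remainder $\varrho(h)=\langle e,W(x+h)-W(x)-E(h)\rangle$ satisfies

$$|\varrho(h)|\le C\varepsilon(\ell+\|h\|)\qquad(\|h\|\le3R). \tag{9}$$

Since $E$ is odd and $\varphi$ is even,

$$g(s):=\langle e,W_s(x)-W(x)\rangle=\int\varrho(sz)\varphi(z)\,dz.$$

Thus $|g(s)|\le C\varepsilon(\ell+s)$. Differentiating the kernel $s^{-n}\varphi(\cdot/s)$ gives $|g'(s)|\le C\varepsilon(\ell+s)/s$ for $s>0$. Using the first bound when $s\le\ell/2$ or $\ell=0$, and the second otherwise, we obtain

$$|\langle e,W_s(x)-W_\ell(x)\rangle|\le C\varepsilon|s-\ell|\qquad(0\le s\le2R). \tag{10}$$

If $\ell>0$, then $W_\ell$ is smooth near $x$, and

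$$\nabla\langle e,W_\ell\rangle(x)=-\frac1\ell\int\big(\langle e,E(\ell z)\rangle+\varrho(\ell z)\big)\nabla\varphi(z)\,dz.$$

By (3), $\|E(\ell z)-\omega(\ell)\ell z\|\le\varepsilon\ell$ for $z\in B$. Also $-\int\langle e,z\rangle\nabla\varphi(z)\,dz=e$. Together with (9), this gives

$$\|\nabla\langle e,W_\ell\rangle(x)-\omega(\ell)e\|\le C\varepsilon. \tag{11}$$

*Step 5: the field.* Let $(e_i)$ be an orthonormal eigenbasis of $Q(x)$, with eigenvalues $\ell_i$. Define

$$V(x)=\sum_i\langle e_i,W_{\ell_i}(x)\rangle\,e_i .$$

This does not depend on the choice of eigenbasis. By (10) with $s=0$,

$$V(x)-W(x)\in C\varepsilon\,Q(x)B\subset C\varepsilon\,\sigma(x).$$

This proves (a) and, together with (6), also (b).

Now fix $x$ and its eigenpairs $(e_i,\ell_i)$. For $y\in K$ put $G(y)=\sum_i\langle e_i,W_{\ell_i}(y)\rangle e_i$, so that $G(x)=V(x)$. If $(e_j',\ell_j')$ are the eigenpairs of $Q(y)$, then

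$$G(y)-V(y)=\sum_{i,j}\langle e_i,e'_j\rangle\,\big\langle e'_j,W_{\ell_i}(y)-W_{\ell'_j}(y)\big\rangle\,e_i.$$

Apply (10) at $y$ and use the identity $(\ell_i-\ell_j')\langle e_i,e_j'\rangle=\langle e_i,(Q(x)-Q(y))e_j'\rangle$. We get

$$\|G(y)-V(y)\|\le C\varepsilon\|Q(x)-Q(y)\|\le C\varepsilon\|x-y\|. \tag{12}$$

Since $G$ is continuous, $V$ is continuous at $x$.

Finally, let $x\ne b$, and let $y\neq x$ be close enough to $x$. Then

$$\big|\langle e_i,G(y)-G(x)\rangle-\omega_i\langle e_i,y-x\rangle\big|\le C\varepsilon\|y-x\|.$$

Here $\omega_i=\omega(\ell_i)$ if $\ell_i>0$, by (11), and $\omega_i=\omega(\|y-x\|)$ if $\ell_i=0$, by (9). In both cases $\omega_i\ge\omega(\|x-b\|)$. Multiply by $\langle e_i,y-x\rangle$, sum over $i$, and use (12). This gives (c). ∎

### 3.2. The monotone Łojasiewicz inequality

We come to the main theorem.

**Theorem 3.2.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and subanalytic. Let $K$ be a closed ball, $c\in\mathbb R$, and $\eta\in(0,1)$. There exist $\theta,r_0\in(0,1)$ such that, for every $r\in(0,r_0)$ and every $b\in K$, there is a continuous $V:K\to\mathbb R^n$ with the following properties.*

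(i) *$\|V(x)\|\le r^{1-\theta}$ for all $x\in K$.*

(ii) *For every $x\in K$ with $|f(x)-c|\le r$, there is $\lambda(x)\ge1$ such that*

$$\langle x^*,V(x)\rangle=\lambda(x)\,(f(x)-c)\qquad\text{for all }x^*\in\partial^\circ f(x).$$

(iii) *For all $x,y\in K$,*

$$\langle V(x)-V(y),x-y\rangle\ge\begin{cases}\|x-y\|^2&\text{if }x,y\in B(b,r),\\-\eta\|x-y\|^2&\text{otherwise.}\end{cases}$$

The proof gives (ii) in the following form, which is stronger by (4):

$$V(x)\in T_x,\qquad df_x(V(x))=\lambda(x)(f(x)-c). \tag{13}$$

*Proof.* We may assume $c=0$. Let $R$ be the radius of $K$, let $K'$ be the concentric ball of radius $4R$, and take $P$ and its strata from Proposition 2.2. Fix $\varepsilon>0$. For $\kappa\in(0,1)$ to be chosen, define

$$F(x)=\{v\in T_x:\ \|v\|\le r^\kappa,\ |df_x(v)-E(f(x))|\le\varepsilon|f(x)|\}\qquad(x\in P),$$

and $F(x)=r^\kappa B$ for $x\in K'\setminus P$.

We check the hypothesis of Proposition 3.1. It suffices to consider $M$ distinct points $x_1,\dots,x_M$. If $x_j\in P$, put $y_j=f(x_j)$ and let $Y_j$ be the graph of $f$ over the stratum of $x_j$. Otherwise put $y_j=0$ and $Y_j=K'\times\{0\}$.

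Apply Lemma 2.1, with $\varepsilon/2$, to $Y=Y_1\times\dots\times Y_M$. As linear forms, take the $y_j$ and the coordinates of all differences $x_j-x_k$. Only finitely many sets $Y$ occur, so $\kappa$ and $r_0$ can be chosen independently of the points. Let $Z(x_j)$ be the $x_j$-component of the resulting velocity. Since the curve lies in $Y$, we have $Z(x_j)\in F(x_j)$.

For each coordinate $z_l$ of $z=x_j-x_k$, (3) gives $|E(z_l)-\omega(\|z\|)z_l|\le\|z\|/|\log r|$. Therefore

$$\|Z(x_j)-Z(x_k)-E(z)\|\le\Big(\frac\varepsilon2+\frac{\sqrt n}{|\log r|}\Big)\|z\|,$$

and $Z$ is admissible when $r$ is small.

For all small $r$ and all $b\in K$, Proposition 3.1 now provides a continuous field $V_0$ satisfying (a)–(c). By (a), after enlarging $C=C(n)$, we have $\|V_0\|\le Cr^\kappa$ and

$$V_0(x)\in T_x,\qquad|df_x(V_0(x))-E(f(x))|\le C\varepsilon|f(x)|\qquad(x\in K\cap P). \tag{14}$$

Choose $\varepsilon$ with $C\varepsilon\le\eta/4$, and put $V=2V_0$ and $\theta=1-\kappa/2$. Decrease $r_0$ so that $2Cr^{\kappa/2}\le1$ and $\omega(2R)\ge-\eta/4$ for $r<r_0$. Then (i) holds. Since $\omega\ge1$ on $(0,r]$, (14) gives (13) with $\lambda(x)\ge1$. By (c), away from $b$ we have $\mathfrak m_V\ge1$ on $K\cap B(b,r)$ and $\mathfrak m_V\ge-\eta$ on $K$. Now (iii) follows from (5). ∎

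*Remark 3.3.* Taking $r=|f(x)-c|$ in (i) and (ii) gives (1), and in particular [3, Theorem 3.1].

Neither restriction in (iii) can be removed. By (i), strong monotonicity with modulus one cannot hold on a ball of radius larger than $r^{1-\theta}$.

To see that $\eta=0$ is impossible, let $f(x)=x_1$ on the unit circle and $f=+\infty$ elsewhere in $\mathbb R^2$. Take $c=0$ and a field as in the proof, so that it is tangent to the circle, with signed speed $v(\alpha)$ at angle $\alpha$. Monotonicity reads $(v(\alpha)-v(\beta))\sin(\alpha-\beta)\ge0$, which forces $v$ to be constant. But (ii) requires $v$ to vanish where $x_1=0$ and not nearby. Thus no field tangent to $\operatorname{dom}f$ satisfies (ii) and is globally monotone; it is in this sense that the defect $\eta$ is necessary.

For the functions considered in [3, Theorem 3.1], there is also a version centered at one point. It is a monotone form of the Bochnak–Łojasiewicz inequality $|f(x)-f(a)|\le C\|x-a\|\,\|x^*\|$ (see [16, Lemma 2.2.8] for the smooth case).

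**Theorem 3.4.** *Let $f$ be subanalytic and continuous on its closed domain. Let $a\in\operatorname{dom}f$ and $\eta\in(0,1)$. There are $\rho,\lambda_0>0$ and a continuous $V:B(a,\rho)\to\mathbb R^n$ such that*

$$\|V(x)-(x-a)\|\le\eta\|x-a\|,\qquad\langle V(x)-V(y),x-y\rangle\ge(1-\eta)\|x-y\|^2$$

*for all $x,y\in B(a,\rho)$, and (13) holds on $B(a,\rho)\cap\operatorname{dom}f$ with $c=f(a)$ and $\lambda(x)\ge\lambda_0$.*

*Proof.* Assume $f(a)=0$, and choose $h>0$ such that $|f(x)|\le\|x-a\|^h$ on $\operatorname{dom}f$ near $a$. Construct $V_0$ as above with $K=B(a,1)$, $b=a$, the point $a$ as a stratum, and one fixed small $r$. Then $V_0(a)=0$. Take $\rho\le r$ small and put

$$V(x)=\frac{V_0(x)}{\omega(\|x-a\|)},\qquad V(a)=0.$$

The denominator is at least one on $B(a,\rho)$, so (b) gives $\|V(x)-(x-a)\|\le C\varepsilon\|x-a\|$. In particular, $V$ is continuous.

The gradient of the denominator has norm at most $\varepsilon/\|x-a\|$. Hence, by (c),

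$$\mathfrak m_V(x)\ge1-C\varepsilon-\varepsilon\frac{\|V(x)\|}{\|x-a\|}\qquad(x\ne a).$$

Finally, (14) gives (13) with $\lambda(x)\ge h-C\varepsilon$. For small $\varepsilon$, all the claims follow, with $\lambda_0=h/2$. ∎

The flows of these fields are contractions along which $f$ decreases.

**Lemma 3.5.** *Let $f\ge0$ be subanalytic and continuous on its closed domain, with $B(b,2\rho)\cap\operatorname{dom}f$ covered by strata as in Proposition 2.2. Let $V$ be continuous on $B(b,2\rho)$ and satisfy (5) there with $m>0$. Assume that (13) holds on $B(b,2\rho)\cap\operatorname{dom}f$ with $c=0$ and $\lambda\ge m$. Then, for small $\tau>0$, the flow $S_\tau$ of $\dot x=-V(x)$ is defined on $B(b,\rho)$, and*

$$\|S_\tau x-S_\tau y\|\le e^{-m\tau}\|x-y\|,\qquad\|S_\tau x-x\|\le\tau\|V(x)\|,\qquad f(S_\tau x)\le e^{-m\tau}f(x).$$

*Proof.* Solutions exist by Peano's theorem, and they stay in the interior of $B(b,2\rho)$ for a uniform time. Inequality (5) gives forward uniqueness and the first estimate. Comparing a solution with its time shifts shows that its speed is nonincreasing, which gives the second estimate.

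By Peano's theorem on a stratum and forward uniqueness, a solution that is in a stratum at some time stays in it for a short time afterwards. Since $\operatorname{dom}f$ is closed, a solution starting in $\operatorname{dom}f$ remains there. Along it, $f$ is continuous and has right derivative $-\lambda f\le-mf$ at every time. The third estimate follows. ∎

### 3.3. The Łojasiewicz inequality for coupled energies

Let $(\Omega,\mu)$ be a probability space and $H=L^2(\Omega,\mu;\mathbb R^n)$. We call $D:H\to[0,+\infty]$ a *coupling* if

$$D(S\circ u)\le q\,D(u)\qquad\text{for every $q$-Lipschitz }S:\mathbb R^n\to\mathbb R^n,\ 0<q\le1.$$

Examples are $\sum a_{ij}\|u_i-u_j\|^p$ with $a_{ij}\ge0$ on a finite set, the Sobolev energies $\int|\nabla u|^p$ and their fractional analogues (all with $p\ge1$), and the total variation.

For $f\ge0$, define the energy and its slope by

$$\Phi(u)=\int_\Omega f(u)\,d\mu+D(u),\qquad|\nabla\Phi|(u)=\limsup_{v\to u}\frac{(\Phi(u)-\Phi(v))_+}{\|u-v\|_H}.$$

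The slope is a lower bound for the norm of every Fréchet subgradient of $\Phi$ at $u$. We write $\operatorname{osc}u$ for the diameter of the essential range of $u$.

**Theorem 3.6.** *Let $f:\mathbb R^n\to[0,+\infty]$ be subanalytic and continuous on its closed domain.*

(i) *For every bounded set $K$ and every $s\in(0,1]$ there is $\theta\in(\frac12,1)$ with the following property. For every $A>0$ there is $\Phi_0>0$ such that*

$$\Phi(u)^\theta\le|\nabla\Phi|(u)$$

*whenever $u$ takes values in $K$, $\Phi(u)<\Phi_0$, and $\operatorname{osc}u\le A\,\Phi(u)^s$.*

(ii) *Suppose that $f(a)=0$ and $f(x)\ge\nu\|x-a\|^p$ near $a$, with $\nu>0$ and $p\ge2$. Then there are $\rho,C>0$ such that*

$$\Phi(u)^{1-1/p}\le C\,|\nabla\Phi|(u)$$

*whenever $u$ takes values in $B(a,\rho)$ and $\Phi(u)<\infty$.*

*The constants $\theta,\Phi_0,\rho,C$ do not depend on $(\Omega,\mu)$ or on the coupling $D$.*

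*Proof.* (i) Let $K_1$ be a closed ball containing $K+B$. Let $\theta_1,r_0$ be given by Theorem 3.2 for $K_1$, $c=0$, and $\eta=\frac12$. Choose $L$ and $h\in(0,1]$ such that $|f(x)-f(y)|\le L\|x-y\|^h$ on $K_1\cap\operatorname{dom}f$.

We may assume $\Phi(u)>0$. Since $\mu$ is a probability measure, some point $b$ of the essential range of $u$ satisfies $f(b)\le\Phi(u)$. Put

$$\rho=A\,\Phi(u)^s,\qquad r=\Phi(u)^{sh/2}.$$

Then $u$ takes values in $B(b,\rho)$, and $f\le\Phi(u)+L(2\rho)^h$ on $B(b,2\rho)\cap\operatorname{dom}f$. If $\Phi_0$ is small, this last bound is at most $r$, and $2\rho\le r<r_0$.

Lemma 3.5 thus applies, with $m=1$, to the field $V$ given by Theorem 3.2 for $r$ and $b$. Extend $S_\tau$ to $\mathbb R^n$ by Kirszbraun's theorem. Both terms of $\Phi$ decrease, and

$$\Phi(S_\tau\circ u)\le e^{-\tau}\Phi(u),\qquad\|S_\tau\circ u-u\|_H\le\tau r^{1-\theta_1}.$$

Letting $\tau\downarrow0$, we get $|\nabla\Phi|(u)\ge\Phi(u)\,r^{\theta_1-1}=\Phi(u)^\theta$, where $\theta=1-(1-\theta_1)sh/2$.

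(ii) Take the field of Theorem 3.4 with $\eta=\frac12$, on a ball $B(a,2\rho)$ on which the growth condition holds. Put $m=\min(\frac12,\lambda_0)$. Lemma 3.5 and Jensen's inequality give

$$\Phi(S_\tau\circ u)\le e^{-m\tau}\Phi(u),\qquad\|S_\tau\circ u-u\|_H\le\tfrac32\tau\|u-a\|_H\le\tfrac32\tau\big(\Phi(u)/\nu\big)^{1/p}.$$

Let $\tau\downarrow0$. ∎

Every isolated zero of $f$ satisfies the hypothesis of (ii) for some $p$, by [2, Theorem 6.4]. The exponent $1-1/p$ is sharp, as $f(x)=\|x\|^p$ on a one-point space shows.

*Example 3.7.* For a connected weighted graph on $N$ vertices, consider

$$\Phi(x_1,\dots,x_N)=\frac1N\sum_if(x_i)+\sum_{i,j}a_{ij}\|x_i-x_j\|^2.$$

The oscillation bound holds automatically with $s=\frac12$ and a constant $A$ depending on the graph. Hence, near its zeros in $K^N$, $\Phi$ satisfies the Łojasiewicz inequality with an exponent independent of $N$, of the graph, and of the weights. Applying (1) in $\mathbb R^{nN}$ gives no such uniformity.

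By Morrey's inequality, the oscillation bound is also automatic for $D(u)=\int|\nabla u|^p$ on a bounded connected Lipschitz domain of dimension less than $p$. In both cases $f$ may be the indicator function of any closed subanalytic set.

*Remark 3.8.* The oscillation bound in (i) cannot be dropped. Let $f$ be the indicator function of the unit circle, and couple five points cyclically with equal weights $w$. The regular pentagon is a local minimizer of $\Phi$, and its positive energy tends to zero with $w$.

The sign condition on $f$ cannot be dropped either. The function $-\frac12(|x_1|+|x_2|)+w(x_1-x_2)^2$ has a critical point at $x_1=-x_2=1/(8w)$. The critical value $-1/(16w)$ tends to zero as $w\to\infty$, and the oscillation is four times its absolute value.

## 4. Applications to dynamical systems

Let $f:\mathbb R^n\to[0,\infty)$ be locally Lipschitz and subanalytic. Its zero set may be singular and of positive dimension. On the flat torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d$ arbitrary, consider

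$$\partial_tu-\Delta u+\partial^\circ f(u)\ni0,\qquad\Phi(u)=\int_{\mathbb T^d}\Big(\tfrac12|\nabla u|^2+f(u)\Big). \tag{15}$$

A *solution* is a map $u$ that belongs to $H^1(0,T;L^2)\cap L^2(0,T;H^2)$ for every $T>0$ and satisfies $g:=\Delta u-\partial_tu\in\partial^\circ f(u)$ almost everywhere. The next result is a parabolic counterpart of [3, Theorems 4.5 and 4.7] at small energy. It requires neither convexity nor lower-$C^2$ regularity.

**Theorem 4.1.** *For every $R>0$ there are $\Phi_0>0$, $\theta\in(\frac12,1)$, and $C>0$ with the following property. Every solution of (15) with $\|u\|_{L^\infty}\le R$ and $\Phi(u(0))<\Phi_0$ has finite length in $L^2$ and converges uniformly to a constant $a$ with $f(a)=0$. Moreover, for $t\ge2$,*

$$\Phi(u(t))\le C\,t^{-\frac1{2\theta-1}},\qquad\|u(t)-a\|_{L^2}\le C\,t^{-\frac{1-\theta}{2\theta-1}}.$$

*Proof.* Along any absolutely continuous curve $x(\cdot)$, for almost every $t$, one has $(f\circ x)'=\langle x^*,\dot x\rangle$ for all $x^*\in\partial^\circ f(x(t))$ [7, Theorem 5.8]. Applying this at almost every point of the torus, we find that $\Phi\circ u$ is locally absolutely continuous and

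$$\frac d{dt}\Phi(u(t))=-\|\partial_tu\|_{L^2}^2. \tag{16}$$

Since $u$ and $g$ are bounded, Duhamel's formula on $[t-1,t]$ gives $\|\nabla u(t)\|_{L^\infty}\le L_1$ for $t\ge1$, where $L_1$ depends only on $f$, $R$, and $d$. Let $\bar u(t)$ be the mean of $u(t)$. The Lipschitz bound and Poincaré's inequality give

$$\|u(t)-\bar u(t)\|_{L^\infty}^{d+2}\le C\,\|u(t)-\bar u(t)\|_{L^2}^2\le C\,\Phi(u(t)).$$

Thus $\operatorname{osc}u(t)\le A\,\Phi(u(t))^s$ for $t\ge1$, with $s=1/(d+2)$ and $A$ independent of the solution. Take $\theta$ and $\Phi_0$ from the proof of Theorem 3.6(i), with $K=RB$.

Fix a time $t\ge1$ at which the equation holds and $\Phi(u(t))>0$. Let $V$ and $S_\tau$ be the field and the flow associated with $u=u(t)$ in that proof. Since $|\nabla(S_\tau\circ u)|\le e^{-\tau}|\nabla u|$,

$$\langle-\Delta u,\,u-S_\tau\circ u\rangle_{L^2}\ge(1-e^{-\tau})\int|\nabla u|^2 .$$

Divide by $\tau$ and let $\tau\downarrow0$. By dominated convergence, $\langle-\Delta u,V(u)\rangle_{L^2}\ge\int|\nabla u|^2$. Also $\langle g,V(u)\rangle\ge f(u)$ almost everywhere, by Theorem 3.2(ii). Since $\|V\|\le\Phi(u)^{1-\theta}$, we conclude that

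$$\Phi(u)\le\langle-\partial_tu,V(u)\rangle_{L^2}\le\Phi(u)^{1-\theta}\,\|\partial_tu\|_{L^2}.$$

The rest is Łojasiewicz's argument. By (16), for almost every $t\ge1$ at which $\Phi>0$,

$$-\frac d{dt}\Phi^{1-\theta}\ge(1-\theta)\|\partial_tu\|_{L^2},\qquad\frac d{dt}\Phi\le-\Phi^{2\theta}.$$

If $\Phi$ reaches zero, the solution is constant from then on. In all cases, for $t>1$,

$$\int_t^\infty\|\partial_tu\|_{L^2}\le\frac{\Phi(u(t))^{1-\theta}}{1-\theta},\qquad\Phi(u(t))\le\big((2\theta-1)(t-1)\big)^{-\frac1{2\theta-1}}.$$

So $u$ has finite length and converges in $L^2$ at the stated rate. Since $\operatorname{osc}u(t)\to0$, the limit is a constant $a$ and the convergence is uniform. Finally, $f(a)=\lim_{t\to\infty}\int f(u(t))=0$. ∎
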